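\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathbb H}\newcommand{\DD}{\mathbb D}
\newcommand{\cF}{\mathcal F}\newcommand{\cH}{\mathcal H}\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}\newcommand{\cM}{\mathcal M}\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}\newcommand{\cR}{\mathcal R}\newcommand{\cA}{\mathcal A}
\newcommand{\bx}{\boldsymbol x}\newcommand{\bz}{\boldsymbol z}\newcommand{\bu}{\boldsymbol u}
\newcommand{\bff}{\boldsymbol f}\newcommand{\be}{\boldsymbol e}
\newcommand{\bA}{\boldsymbol A}\newcommand{\bB}{\boldsymbol B}
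\newcommand{\bH}{\boldsymbol H}\newcommand{\bW}{\boldsymbol W}
\newcommand{\Var}{\mathrm{Var}}\newcommand{\sH}{\sigma_{\mathsf H}}
\newcommand{\Mloc}{\cM_{\mathsf{loc}}}\newcommand{\Mov}{\cM_{\mathsf{ov}}}
\renewcommand{\hat}{\widehat}\renewcommand{\tilde}{\widetilde}
\newcommand{\mPB}{\hat\mu^{\mathsf{PB}}}\newcommand{\mMM}{\hat\mu^{\mathsf{MM}}}

\title{\bf The Efficiency Bound for Average Treatment Effects in Factor-Augmented Sparse Models, With and Without Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep learning estimators of the average treatment effect (ATE) in high dimensions are justified by a sparse compositional model, yet their efficiency is judged against Hahn's bound for the fully nonparametric model. We determine the bound for the sparse model itself, in which the outcome depends on latent factors and on at most $s$ unknown idiosyncratic coordinates. At laws with Gaussian noise, conditionally independent coordinates and strict overlap, we find the exact local asymptotic minimax risk and attain it with a single estimator. It equals Hahn's bound if and only if the active coordinates and the instruments together number at most $s$. Otherwise it is strictly smaller, by a factor that can be arbitrarily large. We also show that strict overlap and the propensity model can both be dropped. If the coordinates are locally dependent and overlap holds given the factors and any $2s$ of them, there are uniformly valid confidence intervals of length $O(n^{-1/2})$, even under deterministic assignment. We identify their optimal length, up to a term that vanishes as the confidence level tends to one. Lower bounds show that the number $2s$ is sharp, that uncorrelated coordinates do not suffice, and that latent factors then require $p\gtrsim n$ covariates.
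\end{abstract}

\section{Introduction}

Observational studies record many covariates so that adjustment for confounding is credible. Let $y$ be an outcome, $T\in\{0,1\}$ a treatment, and $\bx\in\RR^p$ a covariate vector following the factor model
\[
\bx=\bB\bff+\bu,\qquad \bB\in\RR^{p\times r},
\]
where the factor $\bff$ and the idiosyncratic part $\bu$ are latent. In the factor-augmented sparse throughput (FAST) model of \citet{FG}, the mean outcome under treatment $t$ is $g_t(\bff,\bu_\cJ)$. Here $\cJ$ is an unknown set of at most $s$ coordinates, and $g_t$ is a composition of smooth functions of few variables. The ATE is $\mu=\EE[g_1(\bff,\bu_\cJ)-g_0(\bff,\bu_\cJ)]$.

\citet{FJKY} assume that the propensity score $\pi$ also has this form and that it is bounded away from $0$ and $1$ (strict overlap). Their estimator FIDDLE inserts neural network fits into the augmented inverse propensity weighted (AIPW) formula. When the noise has constant variance $\sigma^2$, its asymptotic variance is the bound of \citet{Hahn98},
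\begin{equation}\label{eq:hahn}
\sH^2=v^2+\sigma^2\,\EE\Bigl[\frac1\pi+\frac1{1-\pi}\Bigr],\qquad v^2=\Var(g_1-g_0).
\end{equation}
The same benchmark is used throughout the literature \citep{DML,FLM}.

There are two reasons to question it. First, \eqref{eq:hahn} is the bound for an unrestricted outcome regression. It charges for every instrument, that is, every coordinate that moves the treatment but not the outcome. Discarding instruments after variable selection lowers the variance but loses uniform validity, and the inflated variance is commonly regarded as the price of uniformity \citep{MHL}. Second, strict overlap is a severe restriction when $p$ is large \citep{DAmour}. It fails for any deterministic assignment rule. This leads to the following question.

\medskip
{\it How accurately can the ATE be estimated, with uniform validity, under the sparse compositional model that deep learning already relies on, and how much must be assumed about treatment assignment?}
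\medskip

We show that uniform validity has a smaller price than \eqref{eq:hahn}, and we determine that price. On the assignment we need only overlap given the factors and any $2s$ coordinates.

\subsection{Our contributions}

\subsubsection*{Methodological contribution}
Our procedure never estimates a propensity score. It has three steps.
\begin{itemize}
\item \textbf{Pretraining.} A vanishing fraction of the data gives a confidence set for the outcome regression, and hence a list of plausible supports.
\item \textbf{Thinning.} A few units are dropped at random. This makes the sampling error of the average conditional effect asymptotically independent of everything computed in the next step.
\item \textbf{Balancing.} For each \emph{pair} of plausible supports we compute weights that balance those two supports only. All weights are optimized jointly, and the resulting estimates are combined by a min--max rule. A variant optimizes a nonlinear rule for mean squared error.
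\end{itemize}

\subsubsection*{Contributions to theory}
\begin{itemize}
\item \textbf{Root-$n$ inference without strict overlap} (Theorem~\ref{thm:ci}). Our interval is uniformly valid for arbitrary measurable assignment rules with overlap on $2s$ coordinates. Under local dependence of $\bu$ its length is $O(n^{-1/2})$, with no factor in $p$, although of order $p^{2s}$ estimates are combined. The reason is that the marginal propensity scores have covering numbers free of $p$.
\item \textbf{Minimax rates} (Theorem~\ref{thm:rate}). The rate is $n^{-1/2}+p^{-1/2}$ under local dependence or strict overlap. With neither, it is $\sqrt{\log p/n}+p^{-1/2}$.
\item \textbf{The efficiency bound for confidence intervals} (Theorem~\ref{thm:tail}). An explicit quantity $\sigma_*\le\sH$ replaces $\sH$. It is finite without strict overlap, and it charges for at most $2(s-|\cJ|)$ instruments.
\item \textbf{The exact local minimax risk} (Theorem~\ref{thm:exact}). Under strict overlap the optimal mean squared error is that of a Gaussian problem on a union of subspaces. It equals $\sH^2$ exactly when there are at most $s-|\cJ|$ instruments.
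\end{itemize}

\begin{remark}[Comparison with the closest results]
\citet{FJKY} need a FAST propensity score and strict overlap. With these they allow $p$ slightly above $\sqrt n$, which Theorem~\ref{thm:rate} shows to be impossible without a propensity model. \citet{HW} remove the propensity model for Donsker outcome classes. \citet{GYCF} do so for black-box learners, and their root-$n$ result for compositional functions asks for dimension-adjusted smoothness $\gamma^*\ge1$, where we need $\gamma^*>1/2$. Both use one weight vector that balances the whole class. In our model the population version of such a weight need not exist (Section~\ref{sec:ex}).
\end{remark}

\subsection{Related works}
If the instruments are known, dropping them lowers the efficiency bound \citep{Hahn04,RS}. Estimators that learn a submodel from the data obtain such gains through superefficiency \citep{ADML}. Our gains hold uniformly over local alternatives in the whole model. For one coefficient in a sparse linear model, \citet{vdG} showed that the usual variance of the debiased Lasso can be improved. \citet{Zhao} studies the price of honest intervals after causal discovery through a local limit experiment.

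Without outcome restrictions, poor overlap rules out the root-$n$ rate \citep{KT}. \citet[Section 4.2]{DAmour} point out that overlap on a prognostic score can replace strict overlap. We treat a sparse score whose support is unknown. Exact optimality theory is available for convex classes \citep{Donoho,AK}, but sparse classes are not convex.

Several of our tools are borrowed. Linear functionals on unions of convex sets were studied by \citet{CL} and \citet{JN}, whose general bounds carry a logarithm of the number of sets. The min--max combination of pairwise estimates comes from the latter paper. Proving feasibility of a balancing program by means of oracle weights follows \citet{AIW}. The thinning step adapts Le Cam's device of averaging over a local shift \citep[see][Chapter 8]{vdV}. Lemma~\ref{lem:sup} is a simple form of the Gaussian tail bounds of \citet{Tal}. Lemma~\ref{lem:pert} uses the digit encoding behind Kolmogorov--Arnold representations \citep{SH}, and Lemma~\ref{lem:rank} uses the construction of quasicentral approximate units \citep{Arv}.

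\subsection{Organization of the manuscript}
Section~\ref{sec:prep} collects definitions, Section~\ref{sec:method} constructs the estimators, and Section~\ref{sec:theory} states the results. Section~\ref{sec:ex} works out three examples. The appendices contain all proofs.

\section{Preparation}\label{sec:prep}

Write $\bz=(\bff,\bu)$ and $\bz_U=(\bff,\bu_U)$. For a function $\theta(t,\cdot)$ put $\Delta\theta=\theta(1,\cdot)-\theta(0,\cdot)$. Let $\bar\Phi$ be the standard normal tail function and $z_\alpha=\bar\Phi^{-1}(\alpha)$. Constants $c,C$ depend only on the model constants of Section~\ref{sec:theory}.

\begin{definition}[Hierarchical composition; \citealp{KL}]
Call $\phi:\RR^k\to\RR$ $(\beta,K)$-smooth if $|\phi(0)|\le K$, $\phi$ is $K$-Lipschitz, its partial derivatives of orders $1,\dots,j=\lceil\beta\rceil-1$ are bounded by $K$, and those of order $j$ are $(\beta-j)$-H\"older with constant $K$. Fix a finite set $\cP\subset[1,\infty)\times\mathbb N$. Let $\cH(d,0,\cP)$ be the coordinate maps on $\RR^d$. Let $\cH(d,l,\cP)$ consist of all $\phi(h_1,\dots,h_k)$ with $h_i\in\cH(d,l-1,\cP)$ and $\phi$ $(\beta,K)$-smooth for some $(\beta,k)\in\cP$. Put $\gamma^*=\min_{\cP}\beta/k$.
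\end{definition}

On a fixed cube this class is uniformly bounded and uniformly Lipschitz. Its sup-norm $\delta$-entropy is at most $C\delta^{-1/\gamma^*}$, because each of the finitely many components has entropy $O(\delta^{-k/\beta})$ and errors propagate through Lipschitz maps.

\begin{definition}[Diversified projection; \citealp{FL}]
For $\bar r\ge r$, a nonrandom $\bW\in\RR^{p\times\bar r}$ is a diversified projection if $\|\bW\|_{\max}\le K$ and all $r$ singular values of $\bH=p^{-1}\bW^\top\bB$ are at least $1/K$. We write $\tilde\bff=p^{-1}\bW^\top\bx=\bH\bff+\be$, where $\be=p^{-1}\bW^\top\bu$.
\end{definition}

\begin{definition}[Marginal propensity scores and representers]
Let $\HH$ be the $L_2$ space of the law of $(T,\bz)$, with norm $\|\cdot\|$, and let $\HH_U$ be the subspace of functions of $(T,\bz_U)$. Put
\[
\pi_U=\EE[T\mid\bz_U],\qquad \omega_U=\frac T{\pi_U}-\frac{1-T}{1-\pi_U}.
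\]
We write $\pi,\omega$ when $U$ contains all coordinates. If $\alpha_*\le\pi_U\le1-\alpha_*$, then for $\theta\in\HH_U$,
\begin{equation}\label{eq:equiv}
\|\theta\|^2\le\|\theta\|_0^2:=\sum_{t=0,1}\EE\,\theta(t,\bz)^2\le\frac{\|\theta\|^2}{\alpha_*},
\qquad L\theta:=\EE[\Delta\theta]=\langle\omega_U,\theta\rangle .
\end{equation}
Let $\omega_{SS'}$ be the orthogonal projection of $\omega_{S\cup S'}$ on the closure of $\HH_S+\HH_{S'}$.
\end{definition}

Throughout, $Z$ is the centered Gaussian process on $\HH$ with $\EE Z(a)Z(a')=\langle a,a'\rangle$. We use the following known facts.

\begin{lemma}[Gaussian tools]\label{lem:gauss}
Consider random vectors of dimension at most $n^C$.
\begin{enumerate}
\item[(a)] Let $X_1,\dots,X_n$ be independent and centered, with $\EE e^{|X_{ij}|/C}\le2$ and $n^{-1}\sum_i\EE X_{ij}^2\ge c$. Then $n^{-1/2}\sum_iX_i$ and the centered Gaussian vector with the same covariance give probabilities to rectangles that differ by $o(1)$, uniformly \citep[Proposition 2.1]{CCK17}.
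\item[(b)] Let two centered Gaussian vectors have variances in $[c,C]$ and covariances that differ entrywise by $O(n^{-c})$. Then their sup-norms are at Kolmogorov distance $O(n^{-c'})$ for some $c'>0$ \citep[Theorem 2]{CCK15}.
\item[(c)] Let $q_\alpha$ be the upper $\alpha$-quantile of the sup-norm of a centered Gaussian vector with variances at most $\varsigma^2$. Then $q_{\alpha'}-q_\alpha\le\varsigma(z_{\alpha'}-z_\alpha)$ for $\alpha'<\alpha$, by Gaussian isoperimetry. Hence, in (b), the quantiles of a fixed order also differ by $O(n^{-c'})$.
\end{enumerate}
\end{lemma}

\section{Methodology: pairwise balancing}\label{sec:method}

We observe $n+2m$ independent copies of $(y,T,\bx)$, where $m=\lceil n/\log n\rceil$. As in \citet{FJKY}, whose Theorem~1 constructs one from a negligible sample, we take a diversified projection $\bW$ as given. The case $\bar r=0$ means that there are no factors. Choose $\kappa\in[p^{-1/2},1]$, or $\kappa=0$ if $\bar r=0$, and set
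\[
b=1-\frac1{2\gamma^*},\qquad \rho=n^{-1/5}+C_0\kappa,\qquad \lambda=C_1\bigl(\rho^b n^{-1/2}+\kappa\bigr),
\]
where $C_0$ and then $C_1$ are sufficiently large constants.

\subsection{Pretraining}
For $S\subset[p]$ with $|S|=s$, let $\cF_S$ consist of the functions
\[
F(t,\bx)=g_t(\bA\tilde\bff,\ \bx_S-\bA'\tilde\bff),\qquad g_0,g_1\in\cH(\bar r+s,l,\cP),
\]
with operator norms $\|\bA\|\le K$ and $\|\bA'\|\le K^2\sqrt{s\bar r}$. Let $\EE_m$ be the average over the first $m$ units, and let $\hat F$ minimize $\EE_m(y-F)^2$ over $\bigcup_S\cF_S$. Define
\[
\hat\cF_S=\{F\in\cF_S:\EE_m(F-\hat F)^2\le\rho^2\},\qquad
\hat\cS=\{S:\hat\cF_S\ne\emptyset\},\qquad \hat\cF=\bigcup_S\hat\cF_S,
\]
and pick $\hat F_S\in\hat\cF_S$ for each $S\in\hat\cS$. Put $\hat\tau=\Delta\hat F$, $\hat v^2=\EE_m(\hat\tau-\EE_m\hat\tau)^2$ and $\hat\sigma^2=\EE_m(y-\hat F)^2$.

\subsection{Thinning}
Let $\eta=n^{-1/2}\log n$ and draw $h$ uniformly from $[-\eta,\eta]$. Retain each remaining unit independently with probability $\exp\{h\hat\tau(\bx)-\eta\|\hat\tau\|_\infty\}$. The first $n$ retained units form the \emph{main sample}, whose average is denoted by $\EE_n$. Only $O_P(\sqrt n\log n)=o_P(m)$ units are rejected. We may therefore treat the main sample, given the pretraining sample and $h$, as i.i.d.\ from the law $P^h$ with $dP^h/dP\propto e^{h\hat\tau}$.

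\subsection{ATE estimation and confidence intervals}
For $S,S'\in\hat\cS$, call $w^{SS'}\in\RR^n$ \emph{feasible} if $\|w^{SS'}\|_\infty\le\bar w:=4/\alpha_*^2$, $\EE_n[Tw^{SS'}]\ge1/2$, and
\begin{equation}\label{eq:bal}
\bigl|\EE_n[w^{SS'}(F-\hat F_S)-\Delta(F-\hat F_S)]\bigr|\le\lambda
\quad\text{for all }F\in\hat\cF_S\cup\hat\cF_{S'} .
\end{equation}
For a family $w=(w^{SS'})$ and $\varsigma\in\RR^n$, let $\hat q(w,\varsigma)$ be the upper $\alpha$-quantile of
\[
\max_{S,S'\in\hat\cS}\Bigl|\hat v\xi_0+n^{-1/2}\sum_{i=1}^nw_i^{SS'}\varsigma_i\xi_i\Bigr|
\]
over independent standard normal $\xi_0,\dots,\xi_n$. Let $\hat w$ minimize $\hat q(w,\hat\sigma\mathbf 1)$ among feasible families, with $\hat w=0$ if there are none. The pairwise balancing estimator is
\[
\mPB=\min_{S\in\hat\cS}\max_{S'\in\hat\cS}\hat\mu_{SS'},\qquad
\hat\mu_{SS'}=\EE_n\bigl[\Delta\hat F_S+\hat w^{SS'}(y-\hat F_S)\bigr]-h\hat v^2 .
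\]
With residuals $\hat\varepsilon_i=y_i-\hat F(T_i,\bx_i)$, the confidence interval is
\[
\mPB\pm\hat\ell/\sqrt n,\qquad \hat\ell=\hat q(\hat w,\hat\varepsilon)+\iota_n,\qquad
\iota_n=(\sqrt n\lambda)^{1/2}+(\log n)^{-1/4}.
\]

\subsection{A minimax variant}
Let $D=\lceil\min\{\log n,(\sqrt n\lambda)^{-1/2}\}\rceil$ and $\tilde\sigma^2=\hat\sigma^2+1/D$. Consider vector weights $\Gamma_1,\dots,\Gamma_n\in\RR^D$ with $|\Gamma_i|\le D$ and $\EE_n\Gamma\Gamma^\top\preceq I$, and Borel rules $d:\RR^D\to\RR$. With $\xi\sim N(0,I)$, define
\[
\hat\cR(\Gamma,d)=\sup_{F\in\hat\cF}\EE_\xi\Bigl[\bigl\{d(\sqrt n\,\EE_n[\Gamma F]+\tilde\sigma\xi)-\sqrt n\,\EE_n\Delta F\bigr\}^2\wedge D\Bigr].
\]
Choose $(\hat\Gamma,\hat d)$ within $1/n$ of the infimum, and call its value $\hat\cR$. Draw $\zeta\sim N(0,\tilde\sigma^2I-\hat\sigma^2\EE_n\hat\Gamma\hat\Gamma^\top)$ and put
\[
\mMM=n^{-1/2}\,\hat d\bigl(\sqrt n\,\EE_n[\hat\Gamma y]+\zeta\bigr)-h\hat v^2 .
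\]
None of $\hat w,\hat\Gamma,\hat d$ uses $h$ or the outcomes of the main sample. All selections are taken measurable, which is possible by compactness or separability.

\section{Theory}\label{sec:theory}

\subsection{Model}
The potential outcomes are $y(t)=\mu^*(t,\bz)+\varepsilon(t)$, and $y=y(T)$. Put
\[
\tau=\Delta\mu^*,\qquad \mu=\EE\tau,\qquad v^2=\Var(\tau),\qquad \varepsilon=\varepsilon(T),\qquad \sigma^2=\EE\varepsilon^2 .
\]
The model constants are $r\le\bar r$, $s\ge1$, $l$, $\cP$, $\alpha_*\in(0,1/10]$ and a large $K$. We suppose that $\cP$ contains a pair with $k\ge2$ and that $l\ge2+\lceil\log_2(r+s)\rceil$, so that the compositions can combine all their inputs. Throughout, $s\le p\le n^{100}$.

\subsection{Assumptions}

\begin{assumption}[FAST outcomes]\label{a:fast}
$\mu^*(t,\bz)=g_t(\bff,\bu_{S^*})$ for a set $S^*$ of size $s$ and $g_0,g_1\in\cH(r+s,l,\cP)$, where $\gamma^*>1/2$. The functions may ignore some of their arguments.
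\end{assumption}

\begin{assumption}[Unconfoundedness and noise]
Given $(T,\bz)$, each $\varepsilon(t)$ has mean zero, variance at least $1/K$, and $\EE e^{\varepsilon(t)^2/K}\le2$.
\end{assumption}

\begin{assumption}[Factor structure]\label{a:factor}
The entries of $\bB,\bff,\bu$ are bounded by $K$, the known matrix $\bW$ is a diversified projection, and $\EE|\be|^2\le K/p$.
\end{assumption}

\begin{assumption}[Marginal overlap]\label{a:ov}
$\alpha_*\le\pi_U\le1-\alpha_*$ whenever $|U|\le2s$.
\end{assumption}

Let $\cM$ be the class of laws, with their matrices $\bW$, that satisfy Assumptions~\ref{a:fast}--\ref{a:ov}. The subclass $\Mov$ has strict overlap, $\alpha_*\le\pi\le1-\alpha_*$. The subclass $\Mloc$ has \emph{local dependence}: for some unknown graph on $[p]$ with degrees at most $K$, the vectors $\bu_A$ and $\bu_{A'}$ are independent given $\bff$ whenever $A,A'$ are disjoint and joined by no edge. A law is \emph{homoskedastic} if $\Var(\varepsilon\mid T,\bz)$ is constant.

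Efficiency is evaluated at laws of the following kind. Validity is still required over all of $\cM$.

\begin{definition}[Regular point]
A regular point is a fixed law of $(y,T,\bff,u_1,u_2,\dots)$ with these properties.
\begin{enumerate}
\item[(i)] The $u_j$ are independent given $\bff$, and $\varepsilon(t)\sim N(0,\sigma^2)$ independently of $(T,\bz)$.
\item[(ii)] The $g_t$ lie in $\cH(r+s,l-1,\cP)$ and involve only $(\bff,\bu_\cJ)$. Each $j\in\cJ$ is active, meaning that $\sum_t\EE\,\Var(\mu^*(t,\bz)\mid\bff,\bu_{-j})>0$.
\item[(iii)] The law $P_n$ obtained by keeping the first $p\to\infty$ coordinates is in $\cM$. It satisfies $\EE|\be|^2\le K/(2p)$, and Assumption~\ref{a:ov} with a fixed constant larger than $\alpha_*$.
\end{enumerate}
Its set of instruments is $\cI=\{j\notin\cJ:\EE\,\Var(\pi\mid\bff,\bu_{-j})>0\}$. We put
\[
\cS_\cJ=\{S\subset\mathbb N:\cJ\subseteq S,\ |S|=s\},\qquad \Theta=\bigcup_{S\in\cS_\cJ}\HH_S .
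\]
\end{definition}

\begin{remark}[Discussion of the assumptions]
Assumptions~\ref{a:fast}--\ref{a:factor} are the outcome and factor conditions of \citet{FJKY}, with a lower bound on the noise variance added. Their weak dependence condition implies the bound on $\EE|\be|^2$. We state unconfoundedness given $(\bff,\bu)$, the variables on which the regression functions depend. No smoothness or sparsity is imposed on $\pi$, and $\pi$ may take only the values $0$ and $1$. The spare layer in (ii) and the slack in (iii) place a regular point in the interior of the model.
\end{remark}

\subsection{Main results}
Theorems~\ref{thm:ci}, \ref{thm:tail} and \ref{thm:exact} assume that
\begin{equation}\label{eq:regime}
\text{either}\quad \bar r=0,\qquad\text{or}\quad p/n\to\infty\ \text{ and }\ \kappa=(np)^{-1/4}.
\end{equation}
Fix $\alpha\in(0,1/2)$. An interval $\mathsf{CI}$ is \emph{honest} if $\liminf_n\inf_{\cM}\PP(\mu\in\mathsf{CI})\ge1-\alpha$.

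\begin{theorem}[Inference without a propensity model or strict overlap]\label{thm:ci}
The interval $\mPB\pm\hat\ell/\sqrt n$ is honest. With probability tending to one, uniformly over the class concerned,
\begin{enumerate}
\item[(a)] $\hat\ell\le C_\alpha$ on $\Mloc\cup\Mov$;
\item[(b)] $\hat\ell\le z_{\alpha/2}\,\sH+o(1)$ on the homoskedastic laws in $\Mov$;
\item[(c)] $\hat\ell\le C_\alpha\sqrt{\log(2p)}$ on $\cM$.
\end{enumerate}
\end{theorem}

We call $\epsilon_n$ the minimax rate over a class if two conditions hold. For every $\delta>0$ some estimator has $\limsup_n\sup\PP(|\hat\mu-\mu|>C_\delta\epsilon_n)\le\delta$. Every estimator has $\liminf_n\sup\PP(|\hat\mu-\mu|>c\epsilon_n)\ge c$.

\begin{theorem}[Minimax rates]\label{thm:rate}
Let $r\ge1$ and $p\to\infty$. The minimax rate is $n^{-1/2}+p^{-1/2}$ over each of $\Mloc$, $\Mov$ and $\Mloc\cap\Mov$. Over $\cM$ it is $\sqrt{\log p/n}+p^{-1/2}$, and the lower bound holds with uncorrelated $u_j$. If $\bar r=0$, the same statements hold without the term $p^{-1/2}$.
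\end{theorem}

The next two results give the constants.

\begin{theorem}[Efficiency bound for confidence intervals]\label{thm:tail}
At a regular point define
\[
\sigma_*^2=v^2+\sigma^2\sup_{S,S'\in\cS_\cJ}\|\omega_{SS'}\|^2<\infty .
\]
\begin{enumerate}
\item[(a)] If an honest interval has half-length at most $\ell/\sqrt n$ with $P_n$-probability tending to one, then $\ell\ge\sigma_*z_\alpha$.
\item[(b)] Under $P_n$, with a constant $C$ that does not depend on $\alpha$ or on the point,
\[
\hat\ell\le\sigma_*z_\alpha+C\,\frac{\log(2+z_\alpha)}{1+z_\alpha}+o_P(1).
\]
\end{enumerate}
\end{theorem}

The local risk of an estimator at a regular point is
\[
\cR(\hat\mu)=\sup_{(Q_n)}\ \sup_{M>0}\ \limsup_{n\to\infty}\ \EE_{Q_n}\bigl[n\{\hat\mu-\mu(Q_n)\}^2\wedge M\bigr].
\]
Here $(Q_n)$ ranges over all sequences of homoskedastic laws in $\cM$, with the same $\bW$, whose samples are contiguous to those of $P_n$. Consider also the Gaussian experiment in which one observes $Y(a)=\langle a,\theta\rangle+Z(a)$, $a\in\HH$, and let
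\[
V=\inf_d\ \sup_{\theta\in\Theta}\ \EE\{d(Y)-L\theta\}^2 .
\]

\begin{theorem}[Exact local minimax risk]\label{thm:exact}
At every regular point where $\pi$ is bounded away from $0$ and $1$:
\begin{enumerate}
\item[(a)] $\displaystyle\inf_{\hat\mu}\cR(\hat\mu)=\cR(\mMM)=v^2+\sigma^2V$;
\item[(b)] this value equals $\sH^2$ if $|\cJ|+|\cI|\le s$, and is strictly smaller otherwise.
\end{enumerate}
Moreover, for each $M$, $\EE[n(\mMM-\mu)^2\wedge M]\le\sH^2+o(1)$ uniformly over the homoskedastic laws in $\Mov$.
\end{theorem}

\begin{remark}[Discussion of the results]
An estimator with limiting variance $\sH^2$, such as FIDDLE, fails to be locally minimax as soon as $|\cJ|+|\cI|>s$. This can happen even when the outcome and the propensity score each involve at most $s$ coordinates. By the last statement of Theorem~\ref{thm:exact}, the improvement is not paid for at other homoskedastic laws with strict overlap. The value $V$ satisfies
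\begin{equation}\label{eq:sandwich}
\sup_{S\in\cS_\cJ}\|\omega_S\|^2\le V\le\EE\sup_{S,S'\in\cS_\cJ}Z(\omega_{S\cup S'})^2 .
\end{equation}
The lower bound comes from the lines $\RR\omega_S\subset\Theta$, and the upper bound from the rule $\inf_S\sup_{S'}Y(\omega_{S\cup S'})$. If $|\cJ|=s$, both sides equal $\|\omega_\cJ\|^2$ and instruments cost nothing. Neither $V$ nor $\sigma_*$ depends on $l$ or $\cP$. The compositional structure makes the root-$n$ rate attainable, but at regular points only sparsity affects the constant.
\end{remark}

\begin{remark}[Limitations]
The estimators use the model constants, including $s$, and we do not claim that they can be computed efficiently. The sharp constants are proved for homoskedastic noise. Without strict overlap we determine the bound in the sense of Theorem~\ref{thm:tail}, and we leave the exact mean squared error open.
\end{remark}

\section{Worked examples}\label{sec:ex}

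In all three examples $\bar r=0$, the $u_j$ are independent signs and the noise is Gaussian.

\paragraph{A majority rule.}
Let the signs be fair, let $k$ be odd, and let $\pi=\epsilon+(1-2\epsilon)\mathbf 1\{u_1+\dots+u_k>0\}$ with $0\le\epsilon<1/2$. For $\epsilon>0$ this is a FAST propensity score with strict overlap, and $\sH^2=v^2+\sigma^2/\{\epsilon(1-\epsilon)\}$. On the other hand, $|\pi_U-1/2|\le C/\sqrt k$ for $|U|\le2s$. Hence $\sigma_*^2\to v^2+4\sigma^2$ as $k\to\infty$, uniformly in $\epsilon$. Also $V\to4$ uniformly in $\epsilon>0$, by \eqref{eq:sandwich}, Lemma~\ref{lem:tree} and Dudley's entropy bound. The limit is the variance in a balanced randomized trial, and its ratio to $\sH^2$ can be arbitrarily small. For $\epsilon=0$ treatment is deterministic, yet Theorems~\ref{thm:ci} and \ref{thm:tail} apply for all large $k$.

\paragraph{Root-$n$ inference without an influence function.}
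Let the signs be fair, $s=1$, $\mu^*=0$ and $T=\mathbf 1\{u_1+\dots+u_5=1\}$. Then $\pi_U\in[1/8,3/8]$ for $|U|\le2$, so Theorem~\ref{thm:ci}(a) applies. The directions $\theta_j(t,\bz)=t(u_j-1/5)$ satisfy $\sum_{j\le5}\theta_j=0$ in $\HH$, while $\sum_{j\le5}L\theta_j=-1$. No single weight in $\HH$ represents $L$ on all five spaces $\HH_{\{j\}}$, so the ATE has no influence function at this law.

\paragraph{Overlap on $2s-1$ coordinates is not enough.}
Let $\EE u_j=1/2$ for $j\le s$ and $\EE u_j=0$ otherwise. Put $\chi=\prod_{j\le s}u_j$, $\chi'=\prod_{s<j\le2s}u_j$ and $T=\mathbf 1\{\chi=\chi'\}$. Then $\pi_U\in[1/4,3/4]$ for $|U|<2s$. Each product is a smooth function of a sum, so the regressions $ct\chi$ and $ct\chi'$ satisfy Assumption~\ref{a:fast} for small $c$. They give the same observed law, but their ATEs are $c2^{-s}$ and $0$.

\appendix

\section{Proof of Theorem~\ref{thm:ci}}\label{app:ci}

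We argue along an arbitrary sequence of laws in $\cM$, which gives uniformity. ``With high probability'' (w.h.p.) means outside an event of probability $C/(p\kappa^2)+o(1)$, the first term being absent if $\bar r=0$. Under \eqref{eq:regime} this probability tends to zero, $\rho\le Cn^{-1/5}$ and $\sqrt n\lambda\to0$. For every $\kappa$, since $0<b<1$,
\begin{equation}\label{eq:rho}
\rho\log n\le C(\rho^b+\sqrt n\kappa).
\end{equation}

For $F\in\cF_S$, let $F^\circ\in\HH_S$ be obtained by replacing $\tilde\bff$ with $\bH\bff$. Then $|F-F^\circ|\le C|\be|$ in both arms. Let $\bH^+=(\bH^\top\bH)^{-1}\bH^\top$. Taking $\bA$ to be $\bH^+$ padded with zero rows and $\bA'=\bB_{S^*}\bH^+$ gives $F^*\in\cF_{S^*}$ with $(F^*)^\circ=\mu^*$. By Markov's inequality, w.h.p.
\begin{equation}\label{eq:e}
\EE_m|\be|^2\le\kappa^2,\qquad \EE_n|\be|^2\le\kappa^2 .
\end{equation}

\begin{lemma}\label{lem:ep}
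Let $\Phi$ be a uniformly bounded class of functions of $(T,\bz)$ with sup-norm $\delta$-entropy at most $C(\delta^{-1/\gamma^*}+\log n)$. Let $(k,Q)$ be $(m,P)$ or $(n,P^h)$. With probability tending to one,
\[
\sup_\Phi|(\EE_k-Q)\phi|+\sup_\Phi|\EE_k[\varepsilon\phi]|\le C\sqrt{\frac{\log n}k},\qquad
\sup_{P^h\phi^2\le C\rho^2}|(\EE_n-P^h)\phi|\le C\,\frac{\rho^b+\rho\sqrt{\log n}}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
After multiplication by $\sqrt k$, these processes have sub-Gaussian increments in the sup-norm. Chain along nets of mesh $2^{-j}\delta$, $j\ge0$. With probability tending to one, each process differs from its value at the nearest point of the $\delta$-net by at most
\[
C\sum_{j\ge0}2^{-j}\delta\{(2^{-j}\delta)^{-1/\gamma^*}+\log n\}^{1/2}\le C(\delta^b+\delta\sqrt{\log n}).
\]
Taking $\delta=1$ and a union bound over the net gives the first claim. For the second take $\delta=\rho$ and $N=\rho^{-1/\gamma^*}+\log n$. Bernstein's inequality bounds the process on the net by $C(\rho\sqrt N+N/\sqrt n)$. This is at most $C\rho\sqrt N$, because $N\le Cn^{2/5}\le Cn\rho^2$.
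\end{proof}

The entropy condition holds for $\bigcup_S\cF_S$ and for the corresponding class of $F^\circ$, as there are at most $p^s$ supports. It is preserved by differences, squares, and multiplication by any of $n^C$ bounded functions.

\begin{lemma}[Pretraining]\label{lem:pre}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] $F^*\in\hat\cF_{S^*}$, and $\|F^\circ-\mu^*\|\le C\rho$ for all $F\in\hat\cF$.
\item[(b)] $\|\hat\tau-\tau\|+|\hat v^2-v^2|+|\hat\sigma^2-\sigma^2|\le C\rho$ and $\EE_n(\hat F-\mu^*)^2\le C\rho^2$.
\item[(c)] Fix at most $n^C$ uniformly bounded functions $a\in\HH$. For all of them and all $F,F'\in\hat\cF$,
\[
|\EE_n[a(F-F')]-\langle a,F^\circ-F'^\circ\rangle|+|\EE_n\Delta(F-F')-L(F^\circ-F'^\circ)|=O(\lambda).
\]
The left side is at most $\lambda$ if the functions are bounded by $\bar w$.
\end{enumerate}
\end{lemma}

\begin{proof}
The least squares property gives $\EE_m(\hat F-F^*)^2\le2\EE_m[(\varepsilon+\mu^*-F^*)(\hat F-F^*)]$. By Lemma~\ref{lem:ep} and \eqref{eq:e},
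\[
\{\EE_m(\hat F-F^*)^2\}^{1/2}\le C(\log n/m)^{1/4}+C\kappa\le\rho .
\]
So $F^*\in\hat\cF_{S^*}$, and $\EE_m(F^\circ-\mu^*)^2\le C\rho^2$ on $\hat\cF$. Since $\sqrt{\log n/m}\le\rho^2$ for large $n$, Lemma~\ref{lem:ep} gives (a). By \eqref{eq:equiv} on $S\cup S^*$, we also get $\|\Delta F^\circ-\tau\|\le C\rho$ for $F\in\hat\cF_S$. Part (b) follows from these bounds, \eqref{eq:e}, $\EE|\be|^2\le K\kappa^2$, Lemma~\ref{lem:ep} and Chebyshev's inequality for $\EE_m\varepsilon^2$.

For (c), replacing $F-F'$ by $F^\circ-F'^\circ$ costs $C\kappa$. The functions $a(F^\circ-F'^\circ)$ and $\Delta(F^\circ-F'^\circ)$ have norm at most $C\rho$, so Lemma~\ref{lem:ep} applies to them. Their means under $P^h$ and $P$ differ by at most $C\eta\rho$. By \eqref{eq:rho} the total error is at most $C(\rho^bn^{-1/2}+\kappa)$, and we choose $C_1$ accordingly.
\end{proof}

\begin{lemma}[Thinning]\label{lem:thin}
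Let $\Xi=\sqrt n(\EE_n\tau-h\hat v^2-\mu)$. Condition on a pretraining sample for which the first bound in Lemma~\ref{lem:pre}(b) holds. Then $\Xi=\sqrt n(\EE_n-P^h)\tau+O(\rho\log n)$. If $\rho\le Cn^{-1/5}$, then on an extended probability space there is $\xi_0\sim N(0,1)$, independent of the main sample and its latent variables, such that
\[
\Xi=v\xi_0+O_P\bigl((\log n)^{-1/2}\bigr).
\]
\end{lemma}

\begin{proof}
We have $P^h\tau=\mu+h\,\mathrm{Cov}(\tau,\hat\tau)+O(h^2)=\mu+h\hat v^2+O(\eta\rho)$, which is the first claim. Put $\tilde v^2=\Var(\hat\tau)$, $g=\sqrt nh$ and $X=\sqrt n(\EE_n-P)\hat\tau$. Then $|\tilde v-v|\le C\rho$, and
\[
\Xi=\sqrt n(\EE_n-P^h)\hat\tau+O_P(\rho\log n),\qquad
\sqrt n(\EE_n-P^h)\hat\tau=X-g\tilde v^2+O(n^{-1/2}\log^2n).
\]
If $\tilde v\le(\log n)^{-1/2}$, any independent $\xi_0$ will do. Otherwise let $\xi'=X/\tilde v-g\tilde v$, which is $O_P(1)$ by the second identity. The likelihood of the main sample, as a function of $g$, is
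\[
\exp\{gX-g^2\tilde v^2/2+O(n^{-1/2}\log^3n)\}\ \propto\ (1+o(1))\,e^{-\xi'^2/2}.
\]
Since $g$ is uniform on $[-\log n,\log n]$, the law of $\xi'$ given the main sample is within total variation $o(1)$ of a standard normal law truncated to $X/\tilde v\pm\tilde v\log n$. These endpoints equal $\xi'+\tilde v(g\pm\log n)$. They tend to $\pm\infty$ in probability, because $\tilde v\log n\to\infty$. A maximal coupling given the sample yields a conditionally standard normal $\xi_0$ with $\PP(\xi_0\ne\xi')\to0$.
\end{proof}

The next lemma removes the dependence on $p$.

\begin{lemma}[Few marginal propensity scores]\label{lem:tree}
Assume local dependence on a finite or countable index set. For $0<\delta\le1$ there is a family of at most $(C/\delta)^{4s}$ sets such that every $U$ with $|U|\le2s$ contains a member $U_0$ with $\|\pi_U-\pi_{U_0}\|\le\delta$.
\end{lemma}

\begin{proof}
Call two sets separated if they are disjoint and joined by no edge. Fix $U_0$ with $|U_0|\le2s$. Call $A$ heavy if $|A|\le2s$, $A$ is separated from $U_0$, and $d_A=\pi_{U_0\cup A}-\pi_{U_0}$ has norm greater than $\delta$.

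Let $A_1,\dots,A_k$ be heavy and pairwise separated. Given $\bz_{U_0}$, the $d_{A_i}$ are independent and centered, so they are orthogonal. Also $\langle T,d_{A_i}\rangle=\|d_{A_i}\|^2$. Bessel's inequality gives $k\delta^2\le\|T\|^2\le1$. Fix a maximal such collection, and let $N(U_0)$ consist of $U_0\cup\bigcup_iA_i$ and all its neighbours. Then $|N(U_0)|\le C\delta^{-2}$, and by maximality no set disjoint from $N(U_0)$ is heavy.

Build a tree of depth at most $2s$ with root $\emptyset$, in which the children of $U_0$ are the sets $U_0\cup\{j\}$ with $j\in N(U_0)\setminus U_0$. It has at most $(C/\delta)^{4s}$ nodes. Given $U$, descend from the root through subsets of $U$ for as long as possible. At the last node $U_0$, the set $U\setminus U_0$ is disjoint from $N(U_0)$. It is therefore separated from $U_0$ and not heavy, which is the claim.
\end{proof}

A \emph{system} for a family $\cS$ of supports is a collection $a=(a_{SS'})_{S,S'\in\cS}$ in $\HH$ such that $|a_{SS'}|\le\bar w$ and $\langle a_{SS'},\theta\rangle=L\theta$ for all $\theta\in\HH_S+\HH_{S'}$. For example, $(\omega_{S\cup S'})$ is always a system. Let $q_\alpha(a)$ be the upper $\alpha$-quantile of $\sup_{S,S'}|v\xi_0+\sigma Z(a_{SS'})|$, where $\xi_0\sim N(0,1)$ is independent of $Z$.

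\begin{lemma}\label{lem:sup}
Let a system $a$ have $\delta$-covering numbers at most $(C/\delta)^{4s}$ in $\HH$ for $\delta\le1$, and put $\varsigma^2=v^2+\sigma^2\sup\|a_{SS'}\|^2$. Then $q_\alpha(a)\le\varsigma z_\alpha+C\log(2+z_\alpha)/(1+z_\alpha)$.
\end{lemma}

\begin{proof}
Write $z=z_\alpha$. Dudley's bound shows that the supremum has mean at most $C$, so Markov's inequality settles the case $z\le2$. For $z>2$, take a $z^{-2}$-net of $N\le(Cz^2)^{4s}$ members of the system. By Dudley's bound and Gaussian concentration, passing to the net changes the supremum by at most $C/z$, with probability at least $1-\alpha/2$. The maximum over the net exceeds $\varsigma(z+x)$ with probability at most $2N\bar\Phi(z+x)\le2N\alpha e^{-zx}$. Take $x=\log(4N)/z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
\textbf{Step 1: feasibility.} Let $a$ be a nonrandom system for a family that contains $\hat\cS$ w.h.p. By Lemma~\ref{lem:pre}(c), the weights $a_{SS'}(T_i,\bz_i)$ satisfy \eqref{eq:bal} w.h.p. Since $\langle a_{SS'},T\rangle=1$, Hoeffding's inequality gives the normalization constraint. So these weights are feasible, and in particular feasible families exist.

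\textbf{Step 2: error expansion.} Put $G_{SS'}=\sqrt n\,\EE_n[\hat w^{SS'}\varepsilon]$. If $S^*\in\{S,S'\}$, then \eqref{eq:bal} with $F=F^*$ and \eqref{eq:e} give
\[
\sqrt n(\hat\mu_{SS'}-\mu)=\Xi+G_{SS'}+O(\sqrt n\lambda).
\]
As $\min_S\hat\mu_{SS^*}\le\mPB\le\max_{S'}\hat\mu_{S^*S'}$, we obtain w.h.p.
\begin{equation}\label{eq:err}
\sqrt n|\mPB-\mu|\le\max_{S,S'\in\hat\cS}|\Xi+G_{SS'}|+C\sqrt n\lambda .
\end{equation}

\textbf{Step 3: coverage.} Let $\cA$ be generated by the pretraining sample and the $(T_i,\bz_i)$ of the main sample. The weights are $\cA$-measurable. Given $\cA$, the $\varepsilon_i$ are independent and centered, with variances $\sigma_i^2\in[1/K,K]$. Feasibility gives $\EE_n(\hat w^{SS'})^2\ge1/4$. Let $q^\sharp$ be $\hat q(\hat w,(\sigma_i)_i)$ computed with $v$ in place of $\hat v$. Take $\xi_0$ from Lemma~\ref{lem:thin}. Lemma~\ref{lem:gauss}(a), applied given $\cA$ and $\xi_0$, shows that w.h.p.
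\begin{equation}\label{eq:cover}
\PP\Bigl(\max_{S,S'}|v\xi_0+G_{SS'}|\le q^\sharp\Bigm|\cA\Bigr)=1-\alpha+o(1).
\end{equation}
Lemma~\ref{lem:pre}(b) gives $\EE_n|\hat\varepsilon^2-\varepsilon^2|\le C\rho$. Bernstein's inequality given $\cA$ gives $|n^{-1}\sum_iw_iw'_i(\varepsilon_i^2-\sigma_i^2)|\le C\sqrt{\log n/n}$ for all members $w,w'$ of $\hat w$. By Lemma~\ref{lem:gauss}(b,c), $\hat q(\hat w,\hat\varepsilon)=q^\sharp+O(n^{-c})$ w.h.p. This error and the remainders in \eqref{eq:err} and Lemma~\ref{lem:thin} are $o_P(\iota_n)$. Honesty follows.

\textbf{Step 4: length.} The empirical inner products of the system in Step 1 are within $C\eta$ of their population values w.h.p. The definition of $\hat w$ and Lemma~\ref{lem:gauss}(b,c) therefore give $\hat q(\hat w,\hat\sigma\mathbf 1)\le q_\alpha(a)+o(1)$. For homoskedastic laws, the same lemma gives $q^\sharp=\hat q(\hat w,\hat\sigma\mathbf 1)+o(1)$. In general $\sigma_i\le C\hat\sigma$, and Anderson's inequality gives $q^\sharp\le C\hat q(\hat w,\hat\sigma\mathbf 1)+o(1)$. Thus, w.h.p.,
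\begin{equation}\label{eq:oracle}
q^\sharp\le Cq_\alpha(a)+o(1),\qquad\text{with }C=1\text{ for homoskedastic laws},
\end{equation}
and $\hat\ell=q^\sharp+o(1)$. On $\Mov$ take $a_{SS'}=\omega$, for which $q_\alpha(a)=z_{\alpha/2}\sH$. Otherwise take $a_{SS'}=\omega_{S\cup S'}$. A union bound gives $q_\alpha(a)\le C_\alpha\sqrt{\log(2p)}$. On $\Mloc$, Lemmas~\ref{lem:tree} and \ref{lem:sup} give $q_\alpha(a)\le C_\alpha$, because $\|\omega_U-\omega_{U_0}\|\le\|\pi_U-\pi_{U_0}\|/\alpha_*^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}

\paragraph{Upper bounds.}
The case $\bar r=0$ is contained in Theorem~\ref{thm:ci}. Otherwise take $\kappa=M/\sqrt p$ with $M$ large, so that $\lambda\le C_M(n^{-1/2}+p^{-1/2})$. Steps 1 and 2 above hold outside an event of probability $C/M^2+o(1)$.

If $p\le\sqrt n$, a union bound gives $\max|G_{SS'}|\le C\sqrt{\log n}$. The first claim of Lemma~\ref{lem:thin} gives $|\Xi|\le C\log n$ with probability tending to one. Hence \eqref{eq:err} yields an error of at most $C_Mp^{-1/2}$.

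If $p>\sqrt n$, then $\rho\le2n^{-1/5}$ for large $n$, which is all that \eqref{eq:cover} and \eqref{eq:oracle} require. So $|\mPB-\mu|\le C(q_\alpha(a)+1)/\sqrt n+C\lambda$ with probability at least $1-\alpha-C/M^2-o(1)$. The bounds on $q_\alpha(a)$ from Step 4 complete the argument.

\paragraph{Lower bounds.}
Split $[p]$ into $r$ nearly equal blocks. Let $\bB$ be the matrix of block indicators and let $\bW$ be $\bB$ padded with zero columns. In the constructions below the $u_j$ are bounded, centered and uncorrelated, so Assumption~\ref{a:factor} holds. The bound $n^{-1/2}$ follows by shifting $\mu^*(1,\cdot)$ by $n^{-1/2}$ in a randomized trial with Gaussian noise.

\emph{The term $p^{-1/2}$.} Let the factors be independent and uniform on $[-1,1]$. Given $\bff$, let the $x_j$ be independent signs whose mean is the factor of their block. Let $f$ be the first factor and $p_1$ the size of its block. Given $\bx$, the variable $(1+f)/2$ has a Beta law whose parameters are at least $1$ and sum to $p_1+2$. Hence
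\[
\Var(f\mid\bx)=\frac{A(\bx)}{p_1+2},\qquad A(\bx):=\EE[1-f^2\mid\bx]\le1 .
\]
A log-concave density with standard deviation $\varsigma$ is bounded by $1/\varsigma$ \citep[Lemma 5.5]{LV}. So, if $f_{\bx}$ is the conditional median of $f$,
\[
A'(\bx):=\EE[\,|f-f_{\bx}|\mid\bx]\ge\tfrac14\sqrt{A(\bx)/(p_1+2)} .
\]
Put $\delta=1/(8\sqrt{p_1+2})$. Let $y(0)$ be a fair sign and $y(1)$ a sign with mean $g_1$. Compare the two laws
\[
\pi=\frac12,\quad g_1=\frac{f+\delta(1-f^2)}4
\qquad\text{and}\qquad
\pi=\frac12+\frac{\delta A(\bx)}{2A'(\bx)}\,\mathrm{sgn}(f-f_{\bx}),\quad g_1=\frac f4 .
\]
Both have $\pi\in[1/4,3/4]$, and both lie in $\Mloc\cap\Mov$ for large $p$. Under both, $\EE[T\mid\bx]=1/2$ and $\EE[Ty\mid\bx]=\{\EE[f\mid\bx]+\delta A(\bx)\}/8$. The observed laws are thus identical, while the ATEs differ by $\delta/6$.

\emph{The term $\sqrt{\log p/n}$.} Let $\bff$ be independent of everything else, and reveal it. Let $T$ be a fair coin. Given $T$, let the $u_j\in\{-1,0,1\}$ be i.i.d.\ and symmetric, with $\PP(u_j\ne0\mid T)=1/2+(1-T)/(8s)$. The likelihood ratio between the arms of any $2s$ coordinates lies in $[1/2,2]$, so Assumption~\ref{a:ov} holds. The signs $\phi_j=2u_j^2-1$ are independent and fair given $T=1$, and $\EE\phi_j=1/(8s)$.

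Take $N(0,1)$ noise and $\delta^2=\log p/(2N)$, where $N=n+2m$. Compare $\mu^*=0$ with the uniform mixture over $j\in[p]$ of $\mu^*=t\delta\phi_j$. Each alternative has ATE $\delta/(8s)$, and
\[
1+\chi^2=p^{-2}\sum_{j,k}\bigl(\EE e^{T\delta^2\phi_j\phi_k}\bigr)^N\le e^{N\delta^4}+e^{N\delta^2}/p\to1 .
\]
The two hypotheses are therefore asymptotically indistinguishable. \qed

\section{Proof of Theorem~\ref{thm:tail}}

\begin{lemma}\label{lem:pair}
At a regular point, $\HH_S+\HH_{S'}$ is closed and $|\omega_{SS'}|\le\bar w$ whenever $|S|,|S'|\le s$. The family $(\omega_{SS'})$ has $\delta$-covering numbers at most $(C/\delta)^{4s}$ for $\delta\le1$.
\end{lemma}

\begin{proof}
Let $U=S\cup S'$, and let $\EE_\cap$ denote expectation given $\bz_{S\cap S'}$. By conditional independence, $\HH_S+\HH_{S'}$ is the $\|\cdot\|_0$-orthogonal sum of $\HH_S$ and $\{\theta\in\HH_{S'}:\EE_\cap\theta(t,\bz)=0,\ t=0,1\}$. It is closed by \eqref{eq:equiv}.

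Write $\omega_{SS'}(1,\bz)=\psi(\bz_S)+\psi'(\bz_{S'})$ with $\EE_\cap\psi'=0$. The normal equations are
\[
\EE[\pi_U(\psi+\psi')\mid\bz_S]=\EE[\pi_U(\psi+\psi')\mid\bz_{S'}]=1 .
\]
Put $Q=\EE_\cap(\psi+\psi')^2=\EE_\cap\psi^2+\EE_\cap\psi'^2$. The equations give $\alpha_*Q\le\EE_\cap[\pi_U(\psi+\psi')^2]=\EE_\cap(\psi+\psi')\le\sqrt Q$, so $\sqrt Q\le1/\alpha_*$. Hence
\[
|\pi_S\psi|=|1-\EE[\pi_U\psi'\mid\bz_S]|\le1+\EE_\cap|\psi'|\le2/\alpha_* .
\]
Thus $|\psi|\le2/\alpha_*^2$, and likewise for $\psi'$. The arm $t=0$ is treated in the same way.

Take $U_0\subseteq U$ from Lemma~\ref{lem:tree}, and let $\omega'=\omega_{S\cap U_0,S'\cap U_0}\in\HH_S+\HH_{S'}$. There are at most $(C/\delta)^{4s}$ such functions. For $\theta\in\HH_S+\HH_{S'}$ put $\theta_0(t,\cdot)=\EE[\theta(t,\bz)\mid\bz_{U_0}]$. Conditional independence gives $\theta_0\in\HH_{S\cap U_0}+\HH_{S'\cap U_0}$, so $L\theta=L\theta_0=\langle\omega',\theta_0\rangle$. Therefore
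\[
\langle\omega_{SS'}-\omega',\theta\rangle=\langle\omega',\theta_0\rangle-\langle\omega',\theta\rangle
=\EE[(\pi_{U_0}-\pi_U)\,\Delta(\omega'\theta)]\le C\delta\|\theta\| .
\]
Choosing $\theta=\omega_{SS'}-\omega'$ gives $\|\omega_{SS'}-\omega'\|\le C\delta$.
\end{proof}

The next lemma shows that every square integrable direction on a support in $\cS_\cJ$ is available, however restrictive the composition class is.

\begin{lemma}[Local alternatives]\label{lem:pert}
At a regular point, let $\theta\in\Theta$ and $c\in\RR$. There are homoskedastic $Q_n\in\cM$, with the same $\bB$ and $\bW$, such that $\sqrt n\{\mu(Q_n)-\mu\}\to cv^2+L\theta$. The log likelihood ratio of the complete sample, latent variables included, is
\[
\frac1{\sqrt n}\sum_{i=1}^{n+2m}\Bigl\{c(\tau_i-\mu)+\frac{\varepsilon_i\theta(T_i,\bz_i)}{\sigma^2}\Bigr\}
-\frac12\Bigl(c^2v^2+\frac{\|\theta\|^2}{\sigma^2}\Bigr)+o_{P_n}(1).
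\]
\end{lemma}

\begin{proof}
Let $\theta\in\HH_S$ and $d=r+s$. We first show that the functions $G(\sum_{j\le d}\phi_j(z_j))$, with $G$ and $\phi_j$ smooth and compactly supported, are dense in $L_2$ of the law of $\bz_S$. It suffices to approximate a function that is constant on the cells of a product grid with $k$ intervals per axis and null boundaries. Let $i(z_j)\in\{0,\dots,k-1\}$ number the intervals. The integer $\sum_jk^{j-1}i(z_j)$ identifies the cell, so we can choose $G$ to interpolate the cell values. Smoothing the steps $k^{j-1}i(\cdot)$ alters this bounded function on a set of arbitrarily small probability.

By shrinking the $\phi_j$ and rescaling the argument of $G$, we may assume that each $\phi_j$ is $(\beta,K)$-smooth. Adding them two at a time gives $\sum_j\phi_j\in\cH(d,l-1,\cP)$. The map $(x,x')\mapsto x+n^{-1/2}G(x')$ is $(\beta,K)$-smooth for large $n$. Apply this in each arm. A diagonal argument gives $\theta_n\to\theta$ in $\HH_S$ such that $\mu^*+\theta_n/\sqrt n$ satisfies Assumption~\ref{a:fast}.

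Let $Q_n$ have this regression function, the same noise, and density $1+c(\tau-\mu)/\sqrt n$ for $(T,\bz)$ relative to $P_n$. It lies in $\cM$ for large $n$, by (iii). Both expansions follow by direct calculation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
(a) Fix $S,S'\in\cS_\cJ$, write $\omega_{SS'}=\theta-\theta'$ with $\theta\in\HH_S$ and $\theta'\in\HH_{S'}$, and put $\varsigma^2=v^2+\sigma^2\|\omega_{SS'}\|^2$. For $c>2\ell/\varsigma^2$, apply Lemma~\ref{lem:pert} to $(c\sigma^2\theta,c)$ and to $(c\sigma^2\theta',0)$. Since $L\omega_{SS'}=\|\omega_{SS'}\|^2$, the two ATEs differ by $(c\varsigma^2+o(1))/\sqrt n$. The problem of testing one law against the other converges to that of $N(0,1)$ against $N(c\varsigma,1)$.

By contiguity, under either law the interval is too short to contain both ATEs, with probability tending to one. Honesty thus gives a test whose errors sum to at most $2\alpha+o(1)$. So $\bar\Phi(c\varsigma/2)\le\alpha$. Letting $c\downarrow2\ell/\varsigma^2$ gives $\ell\ge\varsigma z_\alpha$. Now take the supremum over $S,S'$.

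(b) If $j\in\cJ\setminus S$ and $\theta\in\HH_S$, then by \eqref{eq:equiv},
\[
\|\theta-\mu^*\|^2\ge\alpha_*\sum_t\EE\,\Var(\mu^*(t,\bz)\mid\bff,\bu_{-j})>0 .
\]
Lemma~\ref{lem:pre}(a) therefore gives
\begin{equation}\label{eq:screen}
P_n(\hat\cS\subseteq\cS_\cJ)\to1 .
\end{equation}
By Lemma~\ref{lem:pair}, $(\omega_{SS'})$ is a system for $\cS_\cJ$. Apply \eqref{eq:oracle} and Lemma~\ref{lem:sup}.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}

The cone $\Theta$ is unbounded and infinite dimensional. The following lemma reduces it to finite dimension, uniformly in $\theta$.

\begin{lemma}[Finite rank reduction]\label{lem:rank}
Under the hypotheses of Theorem~\ref{thm:exact}, for each $\delta>0$ there is a finite rank operator $R$ on $\HH$ such that
\[
R\Theta\subseteq\Theta,\qquad LR=L,\qquad \|R\|\le1+\delta,
\]
and the range of its adjoint $R^*$ consists of bounded functions.
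\end{lemma}

\begin{proof}
By strict overlap, $\|\cdot\|$ and $\|\cdot\|_0$ are equivalent on $\HH$. Realize each $u_j$ as a function of $(\bff,\upsilon_j)$, where the $\upsilon_j$ are i.i.d.\ uniform and independent of $\bff$. Let $\mathcal G_k$ be generated by the dyadic cell of side $2^{-k}$ that contains $(\bff,\upsilon_1,\dots,\upsilon_k)$. Define
\[
R_k\theta(t,\cdot)=\EE\bigl[\EE[\theta(t,\bz)\mid\mathcal G_k]\bigm|\bz\bigr].
\]
For $\|\cdot\|_0$, each $R_k$ is a self-adjoint contraction of finite rank whose range consists of bounded functions. It preserves $L$. It preserves each $\HH_S$, by independence. Martingale convergence gives $R_k\to I$ strongly.

Let $\Pi$ multiply $\theta(1,\cdot)$ by $\sqrt\pi$ and $\theta(0,\cdot)$ by $\sqrt{1-\pi}$, so that $\|\theta\|=\|\Pi\theta\|_0$. The commutators $\Pi R_k-R_k\Pi$ are compact, bounded in norm, and tend to zero strongly. They therefore tend to zero weakly in the Banach space of compact operators, whose dual is the trace class. By Mazur's lemma, some finite convex combination $R$ of the $R_k$ satisfies $\|(\Pi R-R\Pi)\theta\|_0\le\delta\|\theta\|$ for all $\theta$. Then
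\[
\|R\theta\|=\|\Pi R\theta\|_0\le\|R\Pi\theta\|_0+\delta\|\theta\|\le(1+\delta)\|\theta\| .
\]
Convex combinations preserve $L$ and each $\HH_S$. Finally, $R^*=\Pi^{-2}R\Pi^2$.
\end{proof}

Let $\DD$ be the range of $R$. We identify it with a Euclidean space through an orthonormal basis $(e_i)$ for $\|\cdot\|$. Let $V_\DD\le V$ be the minimax risk over $\Theta\cap\DD$. By sufficiency, it is the minimax risk based on a $N(\theta,I)$ observation in $\DD$. For $\theta\in\Theta$, the vector $(Y(R^*e_i))_i$ has mean $R\theta\in\Theta\cap\DD$ and covariance at most $(1+\delta)^2I$. We can add independent noise to make the covariance exactly $(1+\delta)^2I$. Since $\Theta\cap\DD$ is a cone and $LR=L$,
\begin{equation}\label{eq:VD}
V_\DD\le V\le(1+\delta)^2V_\DD .
\end{equation}

\textbf{Step 1: lower bound.} Let $\hat\mu$ be any estimator. For $(\theta,c)\in(\Theta\cap\DD)\times\RR$, the expansions in Lemma~\ref{lem:pert} involve one finite dimensional vector of normalized sums. Pass to a subsequence along which this vector and $\sqrt n(\hat\mu-\mu)\in[-\infty,\infty]$ converge jointly under $P_n$. By Le Cam's third lemma \citep[Theorem 6.6]{vdV}, the limit laws under all the $Q_n$ are those of one randomized rule $d(Y',X)$, where $Y'\sim N(\theta,\sigma^2I)$ and $X\sim N(cv,1)$ are independent. Letting $M\to\infty$ gives
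\[
\EE\{d(Y',X)-cv^2-L\theta\}^2\le\cR(\hat\mu)\quad\text{for all }(\theta,c).
\]
If $v>0$, average over $cv\sim N(0,A)$ and put $A'=A/(A+1)$. The variable $cv-A'X$ is independent of $(X,Y')$ and has variance $A'$. The average risk is thus $v^2A'+\EE\{d(Y',X)-vA'X-L\theta\}^2$. The last term is the risk of a randomized rule for $L\theta$, so its supremum over $\theta$ is at least $\sigma^2V_\DD$. Letting $A\to\infty$ gives $\cR(\hat\mu)\ge v^2+\sigma^2V_\DD$, which is immediate if $v=0$. Now use \eqref{eq:VD} and let $\delta\to0$.

\textbf{Step 2: $\hat v^2+\hat\cR$ bounds the risk.} Take any sequence of homoskedastic laws in $\cM$, and condition on the $\sigma$-field $\cA$ of Appendix~\ref{app:ci}. We claim that, w.h.p., the law of $\sqrt n\,\EE_n[\hat\Gamma y]+\zeta$ is within total variation $o(1)$ of $N(\sqrt n\,\EE_n[\hat\Gamma F^*],\tilde\sigma^2I)$.

The covariance of $\zeta$ is at least $I/D$. So for each Borel set $B$, the function $x\mapsto\PP(x+\zeta\in B)$ has third directional derivatives at most $CD^{3/2}$. Replacing the $\varepsilon_i$ one at a time by $N(0,\sigma^2)$ variables therefore costs at most $CD^{9/2}/\sqrt n$. The resulting Gaussian law has covariance $\tilde\sigma^2I+(\sigma^2-\hat\sigma^2)\EE_n\hat\Gamma\hat\Gamma^\top$. Its mean is within $C\sqrt n\kappa$ of $\sqrt n\,\EE_n[\hat\Gamma F^*]$, by \eqref{eq:e} and $\EE_n\hat\Gamma\hat\Gamma^\top\preceq I$. These two discrepancies cost $C(\sqrt D\rho+\sqrt n\kappa)=o(1)$, which proves the claim.

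Let $X=\hat d(\sqrt n\,\EE_n[\hat\Gamma y]+\zeta)-\sqrt n\,\EE_n\Delta F^*$. As $F^*\in\hat\cF$ and $D\to\infty$, we have $\EE[X^2\wedge M\mid\cA]\le\hat\cR\wedge M+o(1)$ w.h.p. By Lemma~\ref{lem:thin}, $\sqrt n(\mMM-\mu)=X+v\xi_0+o_P(1)$ with $\xi_0$ independent of $X$. Jensen's inequality given $X$ yields
\begin{equation}\label{eq:cert}
\EE[n(\mMM-\mu)^2\wedge M]\le\EE[\hat v^2+\hat\cR\wedge M]+o(1).
\end{equation}

\textbf{Step 3: the value of the program.} Work under $P_n$. Let $\Gamma$ have coordinates $R^*e_i/(1+2\delta)$, evaluated on the main sample and padded with zeros. It is bounded, and $\EE_n\Gamma\Gamma^\top\preceq I$ w.h.p.\ by the law of large numbers. By \eqref{eq:screen}, w.h.p.\ $\vartheta_F:=\sqrt nRF^\circ\in\Theta\cap\DD$ for all $F\in\hat\cF$. Lemma~\ref{lem:pre}(c) with $F'=\hat F$ gives, uniformly on $\hat\cF$,
\[
\sqrt n\,\EE_n[\Gamma F]=x_0+\frac{\vartheta_F}{1+2\delta}+O(\sqrt n\lambda),\qquad
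\sqrt n\,\EE_n\Delta F=x_1+L\vartheta_F+O(\sqrt n\lambda),
\]
where $x_0,x_1$ do not depend on $F$. Let $d_\DD$ have risk at most $V+\delta$ on $\Theta\cap\DD$, and put
\[
d(x)=x_1+(1+2\delta)\,\tilde\sigma\,d_\DD\bigl((x-x_0)/\tilde\sigma\bigr),
\]
ignoring the padded coordinates. Without the two remainders, this rule has risk at most $(1+2\delta)^2\tilde\sigma^2(V+\delta)$. The loss is truncated at $D$, so the remainders add $O(D\sqrt n\lambda)=o(1)$. Since $\delta$ is arbitrary,
\[
\hat v^2+\hat\cR\le v^2+\sigma^2V+o_{P_n}(1).
\]
By contiguity this also holds under every sequence $(Q_n)$ in the definition of $\cR$. Together with \eqref{eq:cert} and Step 1, it proves (a).

For any homoskedastic sequence in $\Mov$, repeat this argument with the single weight $\Gamma=\omega/\{(1+\delta)\|\omega\|\}$ and the corresponding affine rule. It gives $\hat\cR\le\sigma^2\|\omega\|^2+o_P(1)$. Since $\sH^2=v^2+\sigma^2\|\omega\|^2$, \eqref{eq:cert} proves the last statement of the theorem.

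\textbf{Step 4: comparison with Hahn's bound.} The rule $Y(\omega)$ has constant risk $\|\omega\|^2$, so $V\le\|\omega\|^2$. By the Efron--Stein inequality given $\bz_{\cJ\cup\cI}$, the score $\pi$ is a function of $\bz_{\cJ\cup\cI}$. If $|\cJ|+|\cI|\le s$, then $\Theta$ contains the line $\RR\omega$, and $V=\|\omega\|^2$.

Otherwise choose $\cI_0\subseteq\cI$ of size $s-|\cJ|+1$. For $j\in\cI_0$ let $\nu_j=\omega-\omega_{\mathbb N\setminus\{j\}}$. It is nonzero because $j$ is an instrument. It is orthogonal to $\HH_{\mathbb N\setminus\{j\}}$, so $\langle\omega,\nu_j\rangle=\|\nu_j\|^2$. Every $S\in\cS_\cJ$ omits some $j\in\cI_0$. Hence, for each $\theta\in\Theta$, at least one $Y(\nu_j)$ equals $Z(\nu_j)$. Consider the rule
\[
d(Y)=Y(\omega)-\epsilon\sum_{j\in\cI_0}\tanh Y(\nu_j),\qquad \epsilon>0 .
\]
By Gaussian integration by parts and $\tanh'>0$, its risk at any $\theta\in\Theta$ is at most
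\[
\|\omega\|^2-2\epsilon\sum_{j\in\cI_0}\|\nu_j\|^2\,\EE\tanh'Y(\nu_j)+\epsilon^2|\cI_0|^2
\le\|\omega\|^2-2\epsilon\min_{j\in\cI_0}\|\nu_j\|^2\,\EE\tanh'Z(\nu_j)+\epsilon^2|\cI_0|^2 .
\]
The right side does not depend on $\theta$ and is below $\|\omega\|^2$ for small $\epsilon$. This proves (b). \qed

\begin{thebibliography}{99}\small
\bibitem[Armstrong and Koles\'ar(2021)]{AK} Armstrong, T. B. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89.
\bibitem[Arveson(1977)]{Arv} Arveson, W. (1977). Notes on extensions of $C^*$-algebras. \emph{Duke Math. J.} 44.
\bibitem[Athey et al.(2018)]{AIW} Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80.
\bibitem[Cai and Low(2004)]{CL} Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} 32.
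\bibitem[Chernozhukov et al.(2015)]{CCK15} Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162.
\bibitem[Chernozhukov et al.(2017)]{CCK17} Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45.
\bibitem[Chernozhukov et al.(2018)]{DML} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.
\bibitem[D'Amour et al.(2021)]{DAmour} D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. \emph{J. Econometrics} 221.
\bibitem[Donoho(1994)]{Donoho} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.
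\bibitem[Fan and Gu(2024)]{FG} Fan, J. and Gu, Y. (2024). Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. \emph{J. Amer. Statist. Assoc.} 119.
\bibitem[Fan et al.(2025)]{FJKY} Fan, J., Jana, S., Kulkarni, S. and Yin, Q. (2025). Factor informed double deep learning for average treatment effect estimation. arXiv:2508.17136.
\bibitem[Fan and Liao(2022)]{FL} Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{J. Amer. Statist. Assoc.} 117.
\bibitem[Farrell et al.(2021)]{FLM} Farrell, M. H., Liang, T. and Misra, S. (2021). Deep neural networks for estimation and inference. \emph{Econometrica} 89.
\bibitem[Gu et al.(2026)]{GYCF} Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
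\bibitem[Hahn(1998)]{Hahn98} Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66.
\bibitem[Hahn(2004)]{Hahn04} Hahn, J. (2004). Functional restriction and efficiency in causal inference. \emph{Rev. Econ. Stat.} 86.
\bibitem[Hirshberg and Wager(2021)]{HW} Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49.
\bibitem[Juditsky and Nemirovski(2020)]{JN} Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. \emph{Inf. Inference} 9.
\bibitem[Khan and Tamer(2010)]{KT} Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78.
\bibitem[Kohler and Langer(2021)]{KL} Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49.
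\bibitem[Lov\'asz and Vempala(2007)]{LV} Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30.
\bibitem[Moosavi et al.(2023)]{MHL} Moosavi, N., H\"aggstr\"om, J. and de Luna, X. (2023). The costs and benefits of uniformly valid causal inference with high-dimensional nuisance parameters. \emph{Statist. Sci.} 38.
\bibitem[Rotnitzky and Smucler(2020)]{RS} Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. \emph{J. Mach. Learn. Res.} 21.
\bibitem[Schmidt-Hieber(2021)]{SH} Schmidt-Hieber, J. (2021). The Kolmogorov--Arnold representation theorem revisited. \emph{Neural Networks} 137.
\bibitem[Talagrand(1994)]{Tal} Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.} 22.
\bibitem[van de Geer(2019)]{vdG} van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. \emph{Electron. J. Stat.} 13.
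\bibitem[van der Laan et al.(2023)]{ADML} van der Laan, L., Carone, M., Luedtke, A. and van der Laan, M. (2023). Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544.
\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Zhao(2026)]{Zhao} Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.
\end{thebibliography}

\end{document}
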